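# Many Binomial Comparisons: A Short Proof of Asymptotic Normality by Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare a D-Wave device with Markov chain Monte Carlo annealers, Wang, Wu and Zou introduced two goodness-of-fit statistics based on $m$ independent runs of each method on each of $n$ problem instances. They proved that both statistics are asymptotically standard normal under the null hypothesis, provided that the success probabilities stay away from 0 and 1 and that $m,n\to\infty$ with $\sqrt n/m\to0$. We give a short proof of this theorem under the same assumptions. The proof compares both statistics with a sum of pooled Pearson statistics, whose null mean is known exactly. The comparison has no cubic term, so its error can be bounded in absolute value, and no higher binomial moment has to be evaluated. If $\sqrt n/m$ is only assumed bounded, one more term of the comparison gives the bias of both statistics. In particular, the theorem fails when this ratio has a finite positive limit.

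*Key words and phrases:* Arcsine transformation, central limit theorem, ground state success probability, hypergeometric distribution, Pearson statistic, quantum annealing.

## 1. INTRODUCTION

An annealing method finds a ground state of a given Ising instance with some probability, which is estimated by the success frequency in $m$ runs. Two methods may be compared by computing a two-sample chi-square statistic for each of $n$ instances and standardizing the sum. Wang, Wu and Zou (2016) did this with the unpooled (Wald) statistic and with its arcsine version. Their experiment had $m=n=1000$, so they needed a limit theorem that allows $n$ to be as large as $m$. Their main asymptotic result, Theorem 2 of their paper, gives a standard normal null limit when $\sqrt n/m\to0$ and the success probabilities are bounded away from 0 and 1.

The difficulty lies in the rate. When either statistic is expanded about the true success probability, a cubic term of size $m^{-1/2}$ appears. Bounding these terms in absolute value would require $n/m\to0$, so one must show that they nearly cancel. The original proof, which is the only one we know, does this by calculating means and variances, separately for the two statistics.

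We expand about the pooled success frequency instead. Both statistics are even functions of the difference between the two frequencies, so no cubic term appears. Their common leading term is Pearson's statistic for a $2\times2$ table, and its mean is read off from the hypergeometric variance.

These ingredients are classical. The exact conditional mean of Pearson's statistic is in Haldane (1940, 1945), and McCullagh (1986) uses conditional moments to approximate the distributions of goodness-of-fit statistics with many cells. The pooled and unpooled tests were compared by Eberhardt and Fligner (1977) and Cressie (1978). Anscombe (1948) gave the second-order variance of the arcsine transform, which underlies one of the bias formulas below. For related hypotheses about many binomial groups, Park (2017) and Park and Gauran (2018) obtain normal limits for other statistics from Lyapunov's theorem and explicit moments. What we add is the observation that Haldane's identity and a midpoint expansion together replace the cancellation argument of Wang, Wu and Zou.

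Section 2 fixes notation and lists the textbook facts that we use. Section 3 states the theorems and compares the two proofs, and Section 4 concludes. The proofs are in the Appendix.

## 2. A BRIEF PROBABILITY BACKGROUND

### 2.1 Notation

Fix two annealing methods, and let $x_r$ and $y_r$ be their success frequencies on instance $r=1,\dots,n$. We work throughout under the null model

$$
mx_r,\ my_r\sim\mathrm{Bin}(m,p_r),\qquad \delta\le p_r\le1-\delta,\qquad\text{all $2n$ counts independent.}\tag{2.1}
$$

Here $\delta>0$ is fixed, and the $p_r$ may depend on $m$ and $n$. In the notation of Wang, Wu and Zou (2016), $x_r=\widehat p_{k,m,r}$, $y_r=\widehat p_{\ell,m,r}$ and $p_r=p_{k,\infty,r}=p_{\ell,\infty,r}$. Put

$$
z_r=\frac{x_r+y_r}{2},\qquad d_r=x_r-y_r,\qquad v(u)=u(1-u),\qquad f(u)=\arcsin\sqrt u,
$$

and note that $f'=1/(2\sqrt v)$ on $(0,1)$.

### 2.2 Standard Facts

(a) The number of marked items in a sample of size $m$, drawn without replacement from $N$ items of which a fraction $u$ is marked, has mean $mu$ and variance $mv(u)(N-m)/(N-1)$.

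(b) If $mx\sim\mathrm{Bin}(m,p)$, then $P(|x-p|>s)\le2e^{-2ms^2}$ for $s>0$ (Hoeffding, 1963).

(c) Consider a triangular array whose rows consist of independent centered variables $\xi_i$, with total variance $s^2$. If $s^{-3}\sum_iE|\xi_i|^3\to0$, then $s^{-1}\sum_i\xi_i\to N(0,1)$ in distribution (Lyapunov's theorem; Billingsley, 1995, Section 27).

(d) If $\xi_m\to\xi$ in distribution and $\sup_mE|\xi_m|^3<\infty$, then $E\xi_m^2\to E\xi^2$ (Billingsley, 1995, Section 25).

## 3. STATISTICAL TESTS FOR EQUAL SUCCESS PROBABILITIES

### 3.1 Statistics and Theory

The unpooled and arcsine statistics for instance $r$ are

$$
T_r=\frac{md_r^2}{v(x_r)+v(y_r)},\qquad T_{0r}=2m[f(x_r)-f(y_r)]^2.
$$

When its denominator vanishes, $T_r$ may be given any value. The goodness-of-fit statistics are

$$
U_{mn}=\sum_{r=1}^n\frac{T_r-1}{\sqrt{2n}},\qquad U_{0mn}=\sum_{r=1}^n\frac{T_{0r}-1}{\sqrt{2n}}.
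$$

**THEOREM 1** (Wang, Wu and Zou, 2016, Theorem 2). *Under (2.1), let $m,n\to\infty$ with $\sqrt n/m\to0$. Then each of $U_{mn}$ and $U_{0mn}$ tends in distribution to $N(0,1)$.*

We prove this by comparing both sums with a third one. Let $\mu=2m/(2m-1)$, and define the pooled Pearson statistic and its standardized sum by

$$
S_r=\frac{md_r^2}{2v(z_r)},\qquad V_{mn}=\sum_{r=1}^n\frac{S_r-\mu}{\sqrt{2n}},\tag{3.1}
$$

with $S_r=\mu$ when $z_r\in\{0,1\}$.

Keeping one more term in the comparison shows what happens at the boundary of the rate condition. The next result is not needed for Theorem 1.

**THEOREM 2.** *Under (2.1), let $m,n\to\infty$ with $\sqrt n/m$ bounded. Put*

$$
b_{mn}=\frac{\sqrt{2n}}{m},\qquad b_{0mn}=\frac{1}{m\sqrt{2n}}\sum_{r=1}^n\left(\frac{3}{8v(p_r)}-\frac12\right).
$$

*Then each of $U_{mn}-b_{mn}$ and $U_{0mn}-b_{0mn}$ tends in distribution to $N(0,1)$.*

Since $v\le1/4$, we have $b_{0mn}\ge b_{mn}/2$. Thus, if $\sqrt n/m$ has a finite positive limit, both biases stay away from zero, and neither $U_{mn}$ nor $U_{0mn}$ is asymptotically standard normal.

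### 3.2 Comparison with the Original Proof

The original proof takes $md_r^2/[2v(p_r)]$, with the true $p_r$, as its reference statistic. Relative to it, both $T_r$ and $T_{0r}$ contain the cubic term

$$
-\frac{1-2p_r}{2v(p_r)^2}\,md_r^2(z_r-p_r).
$$

That proof splits the cubic terms into six sums, two for $U_{mn}$ and four for $U_{0mn}$, and controls the mean and variance of each. Together with its central limit step, it uses formulas for binomial central moments of orders three, four and six. It also adds $n$ remainders of order $O_P(1/m)$, which calls for a uniform bound that is left implicit. The bookkeeping can be shortened, for instance by the delta method for moments, but any expansion about $p_r$ must still account for the cubic term.

In our proof the cubic term is part of $S_r$, whose mean is exact. What remains is at most a constant times $md_r^4$ for both statistics, outside an event of vanishing probability. Markov's inequality then handles all $n$ remainders at once. The only finite-sample moments that we evaluate are the hypergeometric mean and variance.

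## 4. CONCLUDING REMARKS

Under (2.1), the condition $\sqrt n/m\to0$ is needed only for centering. The proof shows that the exactly centered sum $V_{mn}$ is asymptotically standard normal whenever $m,n\to\infty$, at any relative rate. The argument uses equal numbers of runs for the two methods, since this makes the pooled frequency the midpoint of $x_r$ and $y_r$. As in the original theorem, success probabilities that approach 0 or 1 are not covered. That case deserves study, because annealing data contain many very hard and very easy instances.

## APPENDIX: PROOFS

The constants $C$, and those implied by $O(\cdot)$, depend only on $\delta$. We drop the index $r$ when a single instance is considered. Let

$$
\Delta=\max(|x-p|,|y-p|),
$$

so that $|d|\le2\Delta$ and $|z-p|\le\Delta$. Fact (b), followed by integration of the tail, gives

$$
P(m\Delta^2>t)\le4e^{-2t},\qquad E\Delta^j\le Cm^{-j/2}\quad(1\le j\le8).\tag{A.1}
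$$

### A.1 Proof of Theorem 1

*Step 1: The mean of $S$.* Given $z$, the $2mz$ successes are placed uniformly at random among the $2m$ runs. By (a), $x$ has conditional mean $z$ and conditional variance $v(z)/(2m-1)$. Since $d=2(x-z)$, we get $E(S\mid z)=\mu$ for $0<z<1$. The same holds for $z\in\{0,1\}$ by definition. Hence $ES=\mu$.

*Step 2: Comparison with $S$.* Since $v$ is quadratic,

$$
v(x)+v(y)=2v(z)-d^2/2.\tag{A.2}
$$

Suppose that $\Delta\le\delta/2$. Then $x,y,z$ lie in $[\delta/2,1-\delta/2]$, where $v$ is bounded away from zero and $f$ is smooth. By (A.2),

$$
T-S=\frac{md^4}{4v(z)[v(x)+v(y)]}=O(md^4).\tag{A.3}
$$

The quadratic terms cancel in Taylor's formula for $f(z+d/2)-f(z-d/2)$, so

$$
T_0=2m\big[f'(z)d+O(|d|^3)\big]^2=S+O(md^4).\tag{A.4}
$$

*Step 3: The limit of $V_{mn}$.* We always have $S\le Cm\Delta^2$. If $\Delta\le\delta/2$, this follows from the lower bound on $v(z)$. Otherwise it follows from $S\le2m$, which holds because (A.2) is nonnegative and $\mu\le2$. Thus $ES^3\le C$ by (A.1).

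Let $p=p(m)$ be any sequence in $[\delta,1-\delta]$. The variable $md$ is a sum of $m$ independent centered terms, each bounded by 1 and of variance $2v(p)$. By (c), $md^2/[2v(p)]\to\chi_1^2$ in distribution. Also $v(z)/v(p)\to1$ in probability, so $S\to\chi_1^2$ in distribution, and $ES^2\to3$ by (d). As the sequence was arbitrary, $ES^2\to3$ uniformly over $p\in[\delta,1-\delta]$.

The independent variables $S_r-\mu$ therefore have mean zero, bounded third absolute moments, and variances tending uniformly to 2. Their Lyapunov ratio is $O(n^{-1/2})$, so $V_{mn}\to N(0,1)$ in distribution as $m,n\to\infty$.

*Step 4: Adding the errors.* Let $Q=\sum_r\Delta_r^4$. By (A.1), $EQ\le Cn/m^2\to0$. Hence, with probability tending to one, $\Delta_r\le\delta/2$ for every $r$. On this event (A.3) and (A.4) give

$$
|U_{mn}-V_{mn}|+|U_{0mn}-V_{mn}|\le\frac{CmQ}{\sqrt n}+\frac{\sqrt{2n}}{2m-1}.
$$

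The right-hand side has expectation at most $C\sqrt n/m\to0$, so it tends to zero in probability. Slutsky's theorem completes the proof. $\square$

**REMARK 1.** The same steps give Theorem 1 of Wang, Wu and Zou (2016), which says that the null distribution functions of $T_r$ and $T_{0r}$ approach that of $\chi_1^2$, uniformly in the argument and in $r$. Along any sequence $p(m)$ in $[\delta,1-\delta]$, (A.1), (A.3) and (A.4) show that $T-S$ and $T_0-S$ tend to zero in probability. By Step 3, $T$ and $T_0$ tend in distribution to $\chi_1^2$. The convergence is uniform in the argument because the limiting distribution function is continuous, and uniform in $p$ because the sequence was arbitrary.

### A.2 Proof of Theorem 2

By (A.1), the probability that some $\Delta_r$ exceeds $\delta/2$ is at most $4ne^{-m\delta^2/2}$. This tends to zero because $\sqrt n/m$ is bounded.

Suppose that $\Delta\le\delta/2$. From (A.2), (A.3) and the expansion $f(x)-f(y)=f'(z)d+f'''(z)d^3/24+O(|d|^5)$, we obtain

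$$
T-S=\frac{md^4}{8v(z)^2}+O(md^6),\qquad T_0-S=\frac m6f'(z)f'''(z)d^4+O(md^6).
$$

Now $f'f'''=(3-8v)/(16v^3)$ and $d^4=4v(z)^2S^2/m^2$. Each leading term therefore equals $a(z)S^2/m$, where

$$
a=\frac12\ \text{ for }T,\qquad a=\frac1{8v}-\frac13\ \text{ for }T_0.
$$

Since $|a(z)-a(p)|\le C\Delta$ and $S\le Cm\Delta^2$, each difference equals $a(p)S^2/m+O(m\Delta^5)$. By (A.1),

$$
E\Big(n^{-1/2}\sum_{r=1}^n m\Delta_r^5\Big)\le C\sqrt n\,m^{-3/2}\to0.
$$

It follows that each of $U_{mn}$ and $U_{0mn}$, with its own function $a$, equals $V_{mn}+R_{mn}+o_P(1)$, where

$$
R_{mn}=\frac1{m\sqrt{2n}}\sum_{r=1}^n\big[m(\mu-1)+a(p_r)S_r^2\big].
$$

The bound $S\le Cm\Delta^2$ and (A.1) give $ES_r^4\le C$, so $\operatorname{Var}(R_{mn})\le C/m^2$ by independence. Moreover, $m(\mu-1)\to1/2$, and $ES_r^2\to3$ uniformly by Step 3. Since $\sqrt n/m$ is bounded,

$$
R_{mn}=\frac1{m\sqrt{2n}}\sum_{r=1}^n\Big[\frac12+3a(p_r)\Big]+o_P(1).
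$$

The deterministic term is $b_{mn}$ for $T$ and $b_{0mn}$ for $T_0$. Step 3 used no relation between $m$ and $n$, so $V_{mn}\to N(0,1)$ in distribution, and the theorem follows. $\square$

## REFERENCES

ANSCOMBE, F. J. (1948). The transformation of Poisson, binomial and negative-binomial data. *Biometrika* **35** 246–254.

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

CRESSIE, N. (1978). Testing for the equality of two binomial proportions. *Ann. Inst. Statist. Math.* **30** 421–427.

EBERHARDT, K. R. and FLIGNER, M. A. (1977). A comparison of two tests for equality of two proportions. *Amer. Statist.* **31** 151–155.

HALDANE, J. B. S. (1940). The mean and variance of $\chi^2$, when used as a test of homogeneity, when expectations are small. *Biometrika* **31** 346–355.

HALDANE, J. B. S. (1945). Moments of $r$ and $\chi^2$ for a fourfold table in the absence of association. *Biometrika* **33** 231–233.

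HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

MCCULLAGH, P. (1986). The conditional distribution of goodness-of-fit statistics for discrete data. *J. Amer. Statist. Assoc.* **81** 104–107.

PARK, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. Available at arXiv:1712.03317.

PARK, J. and GAURAN, I. I. (2018). Testing the homogeneity of risk differences with sparse count data. Available at arXiv:1803.05544.

WANG, Y., WU, S. and ZOU, J. (2016). Quantum annealing with Markov chain Monte Carlo simulations and D-Wave quantum computers. *Statist. Sci.* **31** 362–398.
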